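# A compactness-free convergence proof for the adaptive three-term PRP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan, Yang and Zhang (*Numer. Algorithms* **91**:145–160, 2022) showed that their adaptive three-term PRP algorithm with the weak Wolfe-Powell line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$ if the objective function is continuously differentiable, is bounded below and has a bounded initial level set. We give a short, self-contained proof with the following features: (i) it rests on one scalar recursion and uses no compactness, subsequences or uniform continuity; (ii) it does not need the bounded level set, so the theorem holds for every continuously differentiable function that is bounded below; (iii) for this larger class, an example shows that the lower limit cannot be replaced by a limit.

**Keywords** Conjugate gradient · Nonconvex functions · Weak Wolfe-Powell line search · Global convergence · Non-Lipschitz gradient

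**Mathematics Subject Classification (2010)** 90C26

## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

in which $f$ has a continuous gradient $g=\nabla f$ and need not be convex. A conjugate gradient (CG) method computes points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots,\tag{1.2}$$

from directions $d_k$ and step sizes $\alpha_k>0$. Throughout, $\|\cdot\|$ is the Euclidean norm and

$$g_k=g(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

Given $0<\delta<\frac12$ and $\delta<\sigma<1$, the weak Wolfe-Powell (WWP) line search accepts $\alpha_k$ when

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k\tag{1.3}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{1.4}$$

The Polak-Ribière-Polyak (PRP) method [7, 8] can fail on nonconvex problems [10]. Gilbert and Nocedal [3] and Zhang, Zhou and Li [14] proved convergence for modified versions, assuming that $g$ is Lipschitz continuous. The following work dispenses with that assumption.

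Yuan, Yang and Zhang [13] rescaled the three-term direction of [14]. Their main result [13, Theorem 1] gives $\liminf_{k\to\infty}\|g_k\|=0$ under the WWP line search, provided that $f$ is continuously differentiable and bounded below and that the level set $S=\{x\mid f(x)\le f(x_0)\}$ is bounded. The proof is by contradiction. It bounds the iterates and gradients by compactness, derives a trust region inequality $\|d_k\|\le M\|g_k\|$, and takes limits of points and directions along a subsequence.

The simplest alternative known to us ends that proof with the classical argument for Wolfe steps (see [12] and [2, Section 2.5]). Since $g$ is uniformly continuous on the compact set $S$, the relation $s_k\to0$ gives $y_k\to0$, which conflicts with (1.4). Li, Ni and Zhang [4] argue similarly for a PRP-type method that satisfies an angle condition. This route still uses compactness twice, once to bound the directions and once for uniform continuity.

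For other methods, bounded level sets have been avoided. Mannel [5, Theorem 4.11] proves that cluster points of a modified L-BFGS method are stationary when the gradient is merely continuous. Closest to our argument is that of Sun, Zhao and Wang [11, Theorem 1(i)] for a scaled gradient method with an Armijo-type rule. They observe that if the gradients stay away from zero and the function values are bounded below, then the steps are summable, so the iterates converge. This idea is also familiar from trust region theory [9]. In [11], the inequality $\|d_k\|\le M\|g_k\|$ is built into the algorithm, whereas in [13] it comes from the boundedness of $S$.

Does the theorem of [13] need compactness at all? We show that it does not, and obtain the following results:

- The theorem follows from one scalar recursion and the continuity of $g$ at a single point.
- The same proof covers every continuously differentiable $f$ that is bounded below.
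- For this larger class, the full sequence of gradients need not tend to zero.

Section 2 recalls the algorithm and explains the idea. Section 3 contains the complete proof. Section 4 gives two examples, one on the lower limit and one on the second algorithm of [13].

## 2 Motivation and algorithm

The direction of [13] is $d_0=-g_0$ and

$$d_k=-g_k+\frac{(g_k^Ty_{k-1})\,s_{k-1}-(g_k^Ts_{k-1})\,y_{k-1}}{\|g_{k-1}\|^2},\qquad k\ge1.\tag{2.1}$$

Writing $d_{k-1}$ in place of $s_{k-1}=\alpha_{k-1}d_{k-1}$ gives the direction of [14]. We allow a zero tolerance below, so that infinite runs can be discussed.

**Algorithm 1: The adaptive three-term PRP algorithm of [13]**

- Step 0: Choose $x_0\in\mathbb R^n$, $\epsilon\ge0$, $\delta\in(0,\frac12)$ and $\sigma\in(\delta,1)$. Put $d_0=-g_0$ and $k=0$.
- Step 1: If $\|g_k\|\le\epsilon$, terminate.
- Step 2: Take any $\alpha_k>0$ for which $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.3) and (1.4).
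- Step 3: Increase $k$ by one, form $d_k$ from (2.1), and return to Step 1.

The idea is to split the length of a step into two factors:

$$\|s_k\|=t_kr_k,\qquad t_k=\alpha_k\|g_k\|^2,\qquad r_k=\frac{\|d_k\|}{\|g_k\|^2}.\tag{2.2}$$

The line search makes $t_k$ summable. As for $r_k$, dividing (2.1) by $\|g_k\|^2$ leads to an estimate in which gradient norms occur only in denominators. No upper bound on the gradients is then required.

The ratio $r_k$ is standard in CG analysis [1, 15]. We bound it by a recursion that is eventually contractive, a device that Zhang, Zhou and Li [14] applied to $\|d_k\|$ under a Lipschitz condition and a bounded level set. Our contribution is the observation that, for (2.1), the recursion for $r_k$ needs neither hypothesis.

## 3 The global convergence of Algorithm 1

We begin with the descent identity of [13, 14].

**Lemma 1** *The directions of Algorithm 1 satisfy $g_k^Td_k=-\|g_k\|^2$.*

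*Proof* This is clear for $k=0$. For $k\ge1$, the inner product of $g_k$ with the numerator in (2.1) is $(g_k^Ty_{k-1})(g_k^Ts_{k-1})-(g_k^Ts_{k-1})(g_k^Ty_{k-1})=0$. □

**Assumption A** The function $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and bounded below.

*Remark 3.1* (1) Assumption I of [13] consists of Assumption A and the boundedness of $S$. Hence the theorem below contains [13, Theorem 1].

(2) Step 2 can always be carried out, because a continuously differentiable function that is bounded below admits a WWP step along every descent direction [6, Lemma 3.1].

**Theorem 1** *Under Assumption A, either Algorithm 1 terminates after finitely many iterations, or*

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{3.1}$$

*In particular, it terminates whenever $\epsilon>0$.*

*Proof* Suppose that the run is infinite and (3.1) fails. No $g_k$ vanishes, so there is $\gamma>0$ with $\|g_k\|\ge\gamma$ for all $k$. By Lemma 1 and (1.3), we have $\delta t_k\le f(x_k)-f(x_{k+1})$. Since $f$ is bounded below, $\sum_kt_k<\infty$.

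Take norms in (2.1), use $\|y_{k-1}\|\le\|g_k\|+\|g_{k-1}\|$, and divide by $\|g_k\|^2$. This gives

$$r_k\le\frac1{\|g_k\|}+\frac{2\|s_{k-1}\|}{\|g_{k-1}\|}\left(\frac1{\|g_{k-1}\|}+\frac1{\|g_k\|}\right)\le\frac1\gamma+\frac{4t_{k-1}}{\gamma^2}\,r_{k-1}.\tag{3.2}$$

As $t_k\to0$, for all large $k$ we get $r_k\le1/\gamma+r_{k-1}/2\le\max\{2/\gamma,\,r_{k-1}\}$. Thus $\{r_k\}$ is bounded.

It follows that $\sum_k\|s_k\|=\sum_kt_kr_k<\infty$. Hence $\{x_k\}$ converges, and $y_k\to0$ by the continuity of $g$ at its limit. But (1.4) and Lemma 1 give

$$0<1-\sigma\le\frac{y_k^Td_k}{\|g_k\|^2}\le r_k\|y_k\|\longrightarrow0,$$

a contradiction. □

*Remark 3.2* (1) The proof in [13] uses the boundedness of $g$ on a compact set and the Bolzano-Weierstrass theorem. It also needs a limiting direction, denoted there by $d(x^*)$. Since $d_k$ depends on $x_{k-1}$ as well as on $x_k$, that limit requires further justification, for instance a second subsequence. The classical route of Section 1 replaces the subsequences by the Heine-Cantor theorem. The proof above uses none of these tools, relying instead on the convergence of an absolutely convergent series.

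(2) A reader who wants only the statement in [13] can skip the one estimate (3.2). If $S$ is bounded, then $\{x_k\}\subset S$ and $\{g_k\}$ are bounded, so (2.1) and $\|g_k\|\ge\gamma$ show at once that $\{r_k\}$ is bounded. The first and last paragraphs of the proof then suffice.

(3) Finite dimension was never used. Theorem 1 and its proof hold unchanged in a real Hilbert space, for $f$ continuously Fréchet differentiable and bounded below.

## 4 Two examples on the scope of the theorem

Both examples have $n=1$. The numerator in (2.1) then vanishes, as does its counterpart in [14], so $d_k=-g_k$.

**Example 1** *Under Assumption A alone, the lower limit in (3.1) cannot be replaced by a limit.*

For $j\ge0$, put

$$x_{2j}=j+2^{-2j-1},\qquad x_{2j+1}=j .$$

These points are distinct and have no finite accumulation point. Using bump functions with disjoint supports, we can therefore prescribe the value and the derivative of a smooth function $h$ at each of them. Choose $h$ so that the positive function $f=e^h$ satisfies

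$$f(x_k)=2^{-k},\qquad g_k=\begin{cases}1,&k\text{ even},\\-2^{-k-1},&k\text{ odd}.\end{cases}$$

We have $s_k=-2^{-k-1}$ for even $k$ and $1<s_k<2$ for odd $k$. In both cases $0<-g_ks_k\le2^{-k}$. Thus $\alpha_k=-s_k/g_k$ is positive, and

$$f(x_k)-f(x_{k+1})=2^{-k-1}\ge-\delta g_ks_k,$$

which is (1.3). The gradients alternate in sign, so $g_{k+1}d_k>0>\sigma g_kd_k$, which gives (1.4). Hence $\{x_k\}$ is a run of Algorithm 1 with $\epsilon=0$, although $g_k=1$ for every even $k$.

*Remark 4.1* The level set in Example 1 is unbounded, so the example does not decide whether $g_k\to0$ when $S$ is bounded. It does show that the conclusion $g_k\to0$ of [4, Theorem 4.2], stated under Assumption A, the WWP conditions and an angle condition, needs a further hypothesis such as uniform continuity of $g$.

The paper [13] also proposes an Algorithm 2 without line search. It sets $x_{k+1}=x_k+d_k$ with the direction of [14], and it overwrites the stored function value when the decrease is insufficient. Theorem 2 of [13] asserts that $g_k\to0$ for this algorithm under Assumption I. Our proof does not cover that secondary statement, which is false as written.

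**Example 2** *Algorithm 2 of [13] can cycle between nonstationary points.*

The function $f(x)=x^4-x^2$ is smooth, nonconvex and bounded below, and its level sets are bounded. Start from $x_0=1$. Overwriting function values affects neither the points nor the gradients, so $x_{k+1}=x_k-f'(x_k)$. Since $f'(\pm1)=\pm2$, we obtain $x_k=(-1)^k$ and $|g_k|=2$ for all $k$.

## 5 Conclusion

The global convergence of the adaptive three-term PRP algorithm with WWP steps follows from the recursion (3.2). If the gradients stayed away from zero, the iterates would follow a path of finite length, and condition (1.4) would fail near its end. The argument requires only that $f$ be continuously differentiable and bounded below.

Two questions are not settled here. One is whether $g_k\to0$ when the level set is bounded. The other is whether a comparable argument exists for the unscaled direction of [14], for which the small factor $t_{k-1}$ in (3.2) is not available.

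## References

1. Dai, Y., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. *SIAM J. Optim.* **10**(1), 177–182 (1999)
2. Fletcher, R.: *Practical Methods of Optimization*, 2nd edn. Wiley, New York (1987)
3. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* **2**(1), 21–42 (1992)
4. Li, B., Ni, T., Zhang, Z.: A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient. arXiv:2204.07930 (April 2022)
5. Mannel, F.: A globalization of L-BFGS and the Barzilai-Borwein method for nonconvex unconstrained optimization. arXiv:2401.03805 (2024)
6. Nocedal, J., Wright, S.J.: *Numerical Optimization*, 2nd edn. Springer, New York (2006)
7. Polak, E., Ribière, G.: Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* **3**(R1), 35–43 (1969)
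8. Polyak, B.T.: The conjugate gradient method in extremal problems. *USSR Comput. Math. Math. Phys.* **9**(4), 94–112 (1969)
9. Powell, M.J.D.: Convergence properties of a class of minimization algorithms. In: *Nonlinear Programming 2*, pp. 1–27. Academic Press, New York (1975)
10. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: *Numerical Analysis*, Lecture Notes in Mathematics 1066, pp. 122–141. Springer, Berlin (1984)
11. Sun, Q., Zhao, X., Wang, J.: Three-point step size gradient method with relaxed generalized Armijo step size rule. arXiv:2206.06631 (2022)
12. Wolfe, P.: Convergence conditions for ascent methods. *SIAM Rev.* **11**(2), 226–235 (1969)
13. Yuan, G., Yang, H., Zhang, M.: Adaptive three-term PRP algorithms without gradient Lipschitz continuity condition for nonconvex functions. *Numer. Algorithms* **91**, 145–160 (2022)
14. Zhang, L., Zhou, W., Li, D.: A descent modified Polak-Ribière-Polyak conjugate gradient method and its global convergence. *IMA J. Numer. Anal.* **26**(4), 629–640 (2006)
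15. Zoutendijk, G.: Nonlinear programming, computational methods. In: *Integer and Nonlinear Programming*, pp. 37–86. North-Holland, Amsterdam (1970)
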